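\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\syn}{\operatorname{syn}}
\newcommand{\Lind}{\operatorname{Lind}}
\newcommand{\tr}{\overline{\mathrm{Tr}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\F}{\mathbb F}
\newcommand{\Or}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\title{Gauge freedom and classical twins of quantum memories}
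\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When state-preparation-and-measurement (SPAM) noise is unknown and only single-qubit gates are trusted, a local Lindbladian is determined at best up to conjugation by single-qubit depolarizing maps. Recent work identifies the parameters that this gauge freedom hides. We show that it can also hide whether the dynamics is quantum or classical. For any fixed SPAM strength per qubit, however small, we construct two bounded-degree local Lindbladians on $N$ qubits that give identical statistics in every experiment. The first stores $\Omega(N)$ qubits for time $e^{\Omega(\sqrt N)}$. The second only measures constant-size cells, processes the outcomes classically, and prepares the cells afresh, so it is approximately entanglement breaking after time $\Or(\log N)$. Such pairs persist on an open set of generators. The main step realizes the discrete Wigner transform as a depolarizing gauge transformation on an encoded qutrit.

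We also prove a rigidity theorem. If two gauges are joined by a path of bounded length along which the generator remains physical with a constant margin, then their mixing times and memory times differ by $\Or(1)$, and their steady states lie in the same phase.
\end{abstract}

\tableofcontents

\section{Introduction}

One reason to learn the Lindbladian of a device is to find out what the device can do. Short experiments on product states determine a local generator \cite{franca,arad,zhou}. The generator in turn determines how fast the system mixes, which phase it settles into, and how long it can protect quantum information.

This reasoning requires calibrated state preparation and measurement. Flammia, Sinha and Tong \cite{fst} study what remains when the SPAM noise is unknown and the only trusted operations are single-qubit gates. For $\theta\in\mathbb R^N$ and Pauli operators $P$, they consider
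\begin{equation}
\label{eq:gauge}
\cS_\theta[P]=\exp\Bigl(-\sum_{j\in\supp(P)}\theta_j\Bigr)P,
\qquad
\cL_\theta=\cS_\theta\circ\cL\circ\cS_\theta^{-1}.
\end{equation}
The map $\cS_\theta$ commutes with the trusted gates, and a change in the SPAM noise compensates for it. If $\cL$ and $\cL_\theta$ are both Lindbladians, we call them \emph{twins}. Ref.~\cite{fst} determines which coefficients twins must share and shows that the others can differ by a constant.

A difference in coefficients need not be a difference in behavior. Twins have the same spectrum, and their evolutions differ only by one layer of single-qubit maps at each end. One might therefore expect their long-time properties to agree. We ask:

\begin{quote}
\emph{Must twins describe the same physics? In particular, can a quantum memory have a classical twin?}
\end{quote}

\subsection{Our results}

We find that twins joined by a short path of physical gauges do describe the same physics, while twins in general do not.

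\paragraph{Invariance along physical paths.}
The map $\cS_\theta$ is not positive when some $\theta_j<0$. It can nevertheless be implemented if it is applied slowly while the system evolves, because the noise already present in the system absorbs the negative rates.

\begin{theorem}[Rigidity, informal version of Theorem~\ref{thm:path}]
Suppose that two twins are joined by a path of gauges of length $\ell$ in the supremum norm, and that every generator on the path is a Lindbladian plus depolarizing noise of rate $\kappa$. Then each twin simulates the other with a time overhead of $2\ell/\kappa$, and their steady states are mapped to each other by local evolutions of duration $\ell/\kappa$.
\end{theorem}

The families with constant coefficient uncertainty constructed in Ref.~\cite{fst} satisfy this hypothesis with $\ell/\kappa=\Or(1)$.

\paragraph{The Wigner transform as a gauge transformation.}
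The discrete Wigner function turns qutrit stabilizer operations into stochastic matrices \cite{gross,veitch,mari}. On its face this has little to do with SPAM noise: it changes the dimension of the system and does not commute with local gates. We show that after a suitable encoding it takes exactly the form \eqref{eq:gauge}.

\begin{theorem}[Classical twins, informal version of Theorems~\ref{thm:cell} and~\ref{thm:twin}]
For all $\epsilon,\eta>0$, a qutrit can be encoded with error rate $\epsilon$ in a cell of $\Or_\epsilon(1/\eta)$ qubits so that some $\cS_\vartheta$ with $\|\vartheta\|_\infty\le\eta$ acts as the Wigner transform. On any interaction graph, every encoded dynamics made of local stabilizer operations then has a twin that only measures cells and prepares product states of cells.
\end{theorem}

The construction uses a $4\times4$ array of two-qutrit Weyl operators in which each row generates a qutrit algebra and each column generates a commutative algebra. A classical pointer names a row, and the qutrit is stored in that row. The pointer is the magnetization of a large register, so rescaling Pauli operators moves it. We arrange that, on the operator in position $(i,j)$, the gauge moves the pointer from $i$ to $j$. In the new gauge the pointer names a column, and the stored information is classical.

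\paragraph{A quantum memory with a classical twin.}
Applying this to autonomous error correction gives our main result.

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]
For every $\eta>0$ there are bounded-degree local twins $\cL$ and $\cL_\theta$ on $N$ qubits, with $\|\theta\|_\infty\le\eta$ and locality $\Or(1/\eta)$, such that
\begin{enumerate}
\item $e^{t\cL}$ stores $\Omega(\eta N)$ qutrits up to time $e^{\Omega(\sqrt{\eta N})}$; and
\item $e^{t\cL_\theta}$ never entangles different cells, and is within diamond distance $2Ne^{-t}$ of an entanglement-breaking channel.
\end{enumerate}
Both properties hold on an open set of generators with the same support pattern.
\end{theorem}

Given the first device, an experimenter cannot rule out the second by any number of experiments. This remains true if arbitrary entangled inputs and joint measurements are allowed, provided that they pass through uncalibrated depolarizing noise of strength at most $2\eta$ per qubit.

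The constants in the construction are very large, and the memory lives on an expander graph rather than a Euclidean lattice. The result limits what can be certified in the model of Ref.~\cite{fst}. We make no claim that present devices have classical twins.

\subsection{Related work on gauge freedom and classical models}

\begin{table}[t]
\centering
\small
\begin{tabular}{p{0.25\linewidth}p{0.22\linewidth}p{0.44\linewidth}}
\toprule
\textbf{Work}&\textbf{Trusted control}&\textbf{What is tested for gauge invariance}\\
\midrule
Chen \emph{et al.}~\cite{chen}&Single-qubit&Pauli noise parameters\\
Sinha~\cite{sinha}&Multi-qubit&Individual Lindbladian coefficients\\
Flammia \emph{et al.}~\cite{fst}&Single-qubit&Individual Lindbladian coefficients\\
Xu \emph{et al.}~\cite{xu}&Single-qubit Clifford&Products of transfer-matrix entries; errors near a coherent target\\
\emph{This work}&Single-qubit&Memory time and entanglement breaking; mixing time and phase along physical paths\\
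\bottomrule
\end{tabular}
\caption{Selected results on identifiability under unknown SPAM noise.}
\label{tab:comparison}
\end{table}

Table~\ref{tab:comparison} lists the closest results. To our knowledge, no earlier work exhibits a quantum memory that is gauge equivalent to classical dynamics in the presence of trusted local control.

\paragraph{Gauge dependence of parameters.}
Gauge freedom is a basic feature of gate set tomography \cite{gst}, and common error measures are known to depend on the gauge \cite{lin}. Refs.~\cite{chen,sinha,fst} classify learnable parameters. Xu, Liu and Chen \cite{xu} characterize the learnable multiplicative functions of a general channel or Lindbladian, and show that closeness to a coherent target removes much of the ambiguity. Our example is strongly dissipative and lies outside that regime. With trusted input states, every channel that is not entanglement breaking can be verified even with untrusted measurements \cite{rosset}. Our result shows that trusted single-qubit gates cannot take the place of trusted inputs.

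\paragraph{Classical models of quantum dynamics.}
We use the Wigner positivity of stabilizer operations \cite{gross,veitch,mari}. It is also known that the nonzero spectrum of a channel is essentially that of a stochastic matrix \cite{wolf}, and that changing the single-qubit state space changes which operations count as separable \cite{ratanje}. Those are mathematical representations. A twin must be a local, completely positive evolution of the same qubits with the same trusted gates. Our array is reminiscent of the Peres--Mermin square \cite{mermin}.

\paragraph{Paths of similar generators.}
Theorem~\ref{thm:path} is a many-body analogue of the path method for positive matrices, where a path of positive conjugate matrices yields a strong shift equivalence \cite{bkr}. Our notion of phase, two-way connectivity by fast local dissipation, follows Ref.~\cite{coser}.

\paragraph{Autonomous quantum memories.}
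Long-lived memories under local Lindbladians are known \cite{alicki,hong,dunnweber}, and we claim no novelty for their existence. We need one that consists of qutrit stabilizer operations and tolerates arbitrary faults, so we include a full proof. It uses the hypergraph product \cite{tz} and the small-set-flip rule and critical generators of Ref.~\cite{ltz}. It adapts the percolation and many-flips arguments of Refs.~\cite{fgl1,fgl2} to $\F_3$ and to asynchronous updates.

\section{Preliminaries}

For qubit Pauli operators $P,R\in\{I,\sigma^x,\sigma^y,\sigma^z\}^{\otimes q}$, let $|P|$ be the weight of $P$. Let $\mathsf c(R,P)$ be $0$ if they commute and $1$ otherwise.

We use the normalized trace $\tr$ and the inner product $\langle X,Y\rangle=\tr[X^\dagger Y]$. A classical system is an algebra of diagonal matrices. States are positive operators with $\tr=1$. A \emph{channel} is therefore a completely positive map that preserves $\tr$, or equivalently a map whose adjoint is completely positive and unital. A unital channel is \emph{bistochastic}, and so is its adjoint. Every unital $*$-homomorphism that preserves $\tr$ is bistochastic.

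Let $\omega=e^{2\pi i/3}$. If $U$ is a $2r$-dimensional space over $\F_3$ with a nondegenerate alternating form $\Omega$, then $r$ qutrits have an orthonormal operator basis of unitary \emph{Weyl operators} with
\begin{equation}
\label{eq:weyl}
W(u)W(u')=\omega^{\Omega(u,u')}W(u+u'),\qquad W(0)=I.
\end{equation}
Up to phases, these are tensor products of the shift and clock operators $X^aZ^b$.

For one qutrit we take the label space $V=\F_9=\F_3[\mathsf i]$, with $\mathsf i^2=-1$ and $\Omega(a+b\mathsf i,a'+b'\mathsf i)=ab'-ba'$. The nine-state classical system $\mathbb C^V$ has the orthonormal basis of characters $\chi(v):z\mapsto\omega^{\Omega(v,z)}$. The \emph{Wigner transform} is
\[
\cW:M_3\to\mathbb C^V,\qquad \cW[W(v)]=\chi(v).
\]
It preserves $\tr$ and Hermiticity, and $\cW^\dagger=\cW^{-1}$. A channel $\Phi$ on $r$ qutrits is \emph{Wigner positive} if $\cW^{\otimes r}\Phi(\cW^{-1})^{\otimes r}$ is a classical channel. We need only the following case of the known positivity of stabilizer operations.

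\begin{fact}
\label{fact:wigner}
A channel that measures commuting Weyl operators, and then applies a Weyl operator chosen as a function of the outcomes, is Wigner positive.
\end{fact}

\begin{proof}
Let $L$ be the span of the measured labels. The outcome projectors are $\Pi_s=|L|^{-1}\sum_{u\in L}\omega^{-s(u)}W(u)$ for $s\in L^*$. The operator $\Pi_sW(v)\Pi_s$ equals $W(v)\Pi_s$ if $\Omega(v,L)=0$, and vanishes otherwise. Under $\cW^{\otimes r}$ this map becomes the average over translations by $L$, followed by multiplication by the indicator function $|L|^{-1}\sum_{u\in L}\omega^{-s(u)}\chi(u)$. Conjugation by a Weyl operator becomes a translation. All these maps are positive.
\end{proof}

\section{Problem setup}

We follow the definitions of Ref.~\cite{fst}. A \emph{support pattern} $\mathsf P$ is a family of subsets of the $N$ qubits, called patches, which we take to cover all qubits. It is $(\mathsf k,\mathsf d)$-bounded degree local if each patch has at most $\mathsf k$ qubits and meets at most $\mathsf d$ others. The space $\mathcal V_{\mathsf P}$ consists of sums of Hermiticity-preserving, trace-annihilating maps on patches, and $\Lind(\mathsf P)$ is the set of Lindbladians in it. Our generators have bounded coefficients, which a constant rescaling of time brings below $1$.

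Write $\cS_\theta=e^{\Gamma_\theta}$, where $\Gamma_\theta[P]=-\sum_{j\in\supp(P)}\theta_jP$, and let $\one=(1,\dots,1)$. If $\theta\ge0$ entrywise, then $\Gamma_\theta\in\Lind(\mathsf P)$ and $\cS_\theta$ is a product of depolarizing channels. For products $\mathcal U_1,\dots,\mathcal U_r$ of single-qubit unitary channels,
\begin{equation}
\label{eq:same}
\cS_{\eta\one}\,e^{t_r\cL}\mathcal U_r\cdots e^{t_1\cL}\mathcal U_1\,\cS_{\eta\one}
=
\cS_{\eta\one-\theta}\,e^{t_r\cL_\theta}\mathcal U_r\cdots e^{t_1\cL_\theta}\mathcal U_1\,\cS_{\eta\one+\theta}.
\end{equation}
When $\|\theta\|_\infty\le\eta$, the four outer maps are noise channels. They satisfy the SPAM model of \cite[Definition~8]{fst} with visibilities at least $e^{-2\eta\mathsf k}$. Thus twins equipped with these noise channels agree in every experiment, as in \cite[Remark~9]{fst}.

We compare two kinds of behavior.

\begin{definition}[Quantum storage]
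A channel $\Phi$ \emph{stores $r$ qutrits with error $\delta$} if there are channels $\mathrm{Enc}$ and $\mathrm{Dec}$ with $\|\mathrm{Dec}\circ\Phi\circ\mathrm{Enc}-\id\|_\diamond\le\delta$, where $\id$ acts on $r$ qutrits.
\end{definition}

An entanglement-breaking channel cannot store a qutrit with error below $1$, since a separable state has overlap at most $1/3$ with a maximally entangled pair of qutrits.

\begin{definition}[Cell-classical dynamics]
Partition the qubits into $n$ \emph{cells}. A channel on a set of cells is \emph{cell-classical} if it measures each of them separately and then prepares a product state of these cells, chosen at random according to the outcomes. A Lindbladian is \emph{cell-classical} if it equals $\sum_a r_a(\Psi_a-\id)$, where $r_a\ge0$, each $\Psi_a$ is a cell-classical channel on a patch, and the channels acting on any given cell have total rate at least $1$.
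\end{definition}

\begin{lemma}
\label{lem:classical}
If $\cL$ is cell-classical, then $e^{t\cL}$ preserves separability across cells, and it is within diamond distance $2ne^{-t}$ of an entanglement-breaking channel.
\end{lemma}

\begin{proof}
The evolution applies each $\Psi_a$ at the times of an independent Poisson process of rate $r_a$, and each $\Psi_a$ preserves separability. Except with probability $ne^{-t}$, every cell is acted on by time $t$. For such a sequence of events, the output depends on the input only through the outcome of the first measurement of each cell. The conditional channel is therefore entanglement breaking.
\end{proof}

\section{Gauge invariance along physical paths}

A \emph{gauge path of length $\ell$} is a continuous, piecewise $C^1$ curve $\theta:[0,\ell]\to\mathbb R^N$ with $\theta(0)=0$ and $\|\dot\theta\|_\infty\le1$.

\begin{theorem}[Physical implementation of a gauge transformation]
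\label{thm:path}
Let $\kappa>0$, and suppose that $\cL_{\theta(s)}-\kappa\Gamma_\one\in\Lind(\mathsf P)$ along a gauge path of length $\ell$. Put $\cS=\cS_{\theta(\ell)}$, $\cL'=\cL_{\theta(\ell)}$ and $t_*=\ell/\kappa$. Then
\[
\mathcal F=\cS\,e^{t_*\cL},\qquad \mathcal B=\cS^{-1}e^{t_*\cL'}
\]
are channels, each generated in time $t_*$ by a time-dependent element of $\Lind(\mathsf P)$. For all $t\ge0$,
\begin{equation}
\label{eq:simulate}
e^{(t+2t_*)\cL'}=\mathcal F\,e^{t\cL}\,\mathcal B,
\qquad
e^{(t+2t_*)\cL}=\mathcal B\,e^{t\cL'}\,\mathcal F.
\end{equation}
Moreover, $\mathcal F$ and $\mathcal B$ are mutually inverse bijections between the steady states of $\cL$ and those of $\cL'$.
\end{theorem}

\begin{proof}
Let $\mathcal F_t=\cS_{\theta(\kappa t)}e^{t\cL}$ for $0\le t\le t_*$. Then $\mathcal F_0=\id$, $\mathcal F_{t_*}=\mathcal F$, and
\[
\dot{\mathcal F}_t
=\Bigl[\bigl(\cL_{\theta(\kappa t)}-\kappa\Gamma_\one\bigr)+\kappa\Gamma_{\one+\dot\theta(\kappa t)}\Bigr]\mathcal F_t.
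\]
Both terms in the bracket lie in $\Lind(\mathsf P)$, the second because $\one+\dot\theta\ge0$. Following the path backward from $\cL'$ gives the claim for $\mathcal B$. Equation~\eqref{eq:simulate} follows from $\cS e^{t\cL}=e^{t\cL'}\cS$. On the kernels of $\cL$ and $\cL'$, the channels $\mathcal F$ and $\mathcal B$ act as $\cS$ and $\cS^{-1}$.
\end{proof}

By \eqref{eq:simulate}, if one twin is within $\delta$ of a replacement channel or of an entanglement-breaking channel at time $t$, then so is the other at time $t+2t_*$. If one stores $r$ qutrits with error $\delta$ at time $t+2t_*$, then so does the other at time $t$. When $\ell$, $1/\kappa$ and $\mathsf k$ are bounded, $\mathcal F$ and $\mathcal B$ are constant-time evolutions with bounded local terms, so corresponding steady states lie in the same phase.

In \cite[Theorem~18]{fst}, the Kossakowski matrix of every patch is bounded below by a positive constant throughout $[-1,1]^N$. Theorem~\ref{thm:path} therefore applies to any two members of that family, with a straight path and $t_*=\Or(1)$.

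\section{The Wigner transform as a gauge transformation}

The goal of this section is the following theorem.

\begin{theorem}[The cell]
\label{thm:cell}
For every $0<\epsilon<1$ there is a constant $K_\epsilon$ with the following property. For every $0<\eta\le1$, there are a cell of $q\le K_\epsilon/\eta$ qubits, a vector $\vartheta\in[-\eta,\eta]^q$, and channels
\[
\cE:M_3\to M_{2^q},\quad \cD:M_{2^q}\to M_3,\quad
\cE':\mathbb C^V\to M_{2^q},\quad \cD':M_{2^q}\to\mathbb C^V
\]
such that
\begin{equation}
\label{eq:intertwine}
\cS_\vartheta\,\cE=\cE'\,\cW,\qquad
\cD\,\cS_\vartheta^{-1}=\cW^{-1}\cD',
\end{equation}
and $\cD\cE=(1-\epsilon)\id+\epsilon\mathcal N$ for some channel $\mathcal N$.
\end{theorem}

The identities \eqref{eq:intertwine} are exact. They already show that the channel $\cE\cD$, which stores a qutrit with error $4\epsilon$, is gauge equivalent to the measure-and-prepare channel $\cE'\cD'$.

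\subsection{Three auxiliary registers}

The first register is a pointer with four nearly distinguishable positions. Rescaling Pauli operators moves its states, and the inverse rescaling moves its measurement operators by the same amount. Let $\Lambda[P]=2^{-|P|}P$.

\begin{lemma}[Pointer]
\label{lem:pointer}
For every $\delta>0$ there is a register of qubits with states $\tau_0,\dots,\tau_3$ and operators $\pi_0,\dots,\pi_3\succeq0$ such that, for all $i,j$,
\[
\sum_l\pi_l\preceq I,\qquad
\langle\pi_i,\tau_i\rangle\ge1-\delta,\qquad
\Lambda^{j-i}[\tau_i]=\tau_j,\qquad
\Lambda^{i-j}[\pi_i]=\pi_j.
\]
\end{lemma}

\begin{proof}
Take $M$ qubits, and let $\bar z$ denote the mean of a basis string $z\in\{\pm1\}^M$. Let $\pi$ project onto the strings with $|\bar z-1/8|\le1/100$. Put $\zeta=10^4/M$ and
\[
\tau_i=\Lambda^i\bigl[(I+\sigma^z)^{\otimes M}\bigr],\qquad
\pi_i=\frac{\Lambda^{3-i}[\pi]}{1+3\zeta}.
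\]
The last two identities in the lemma are immediate.

For $r\ge0$, the operator $\Lambda^r[\pi]$ is diagonal. Its entry at $z$ is the probability that $\pi$ accepts a string of independent signs with means $2^{-r}z_1,\dots,2^{-r}z_M$. The mean of that string has expectation $2^{-r}\bar z$ and variance at most $1/M$. For each $z$, at most one integer $r$ satisfies $|2^{-r}\bar z-1/8|\le1/50$. For every other $r$, the entry is at most $\zeta$ by Chebyshev's inequality. Hence $\pi_i\succeq0$ and $\sum_i\pi_i\preceq I$.

Since $\Lambda$ is self-adjoint, the same inequality gives
$\langle\pi_i,\tau_i\rangle=\langle\pi,\tau_3\rangle/(1+3\zeta)\ge(1-\zeta)/(1+3\zeta)$.
It remains to take $M$ large.
\end{proof}

The second register holds two qutrits in such a way that a qubit Pauli operator reveals which Weyl operator it belongs to. Let $U\cong\F_3^4$ be the label space of two qutrits.

\begin{lemma}[Data register]
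\label{lem:tags}
For every $\delta>0$ there is a bistochastic map $\mathcal J$ from $M_9$ to a register of qubits such that the operators $T(u)=\mathcal J[W(u)]$ are mutually orthogonal and satisfy $\langle T(u),T(u)\rangle\ge1-\delta$. No Pauli operator occurs in the expansions of both $T(u)$ and $T(u')$ unless $u'=\pm u$.
\end{lemma}

\begin{proof}
First add one qutrit for each of the $81$ linear functionals on $U$, and apply the trace-preserving $*$-homomorphism
\[
W(u)\longmapsto W(u)\otimes\bigotimes_{\lambda\in U^*}Z^{\lambda(u)}.
\]
Next write $4^a=3r+1$, and map each of the $83$ qutrits into its own block of $2a$ qubits by $Y\mapsto(Y\otimes I_r)\oplus\tr[Y]$. This map is bistochastic and multiplies inner products of traceless operators by $1-4^{-a}$. Let $\mathcal J$ be the composition. The $T(u)$ are then orthogonal, with $\langle T(u),T(u)\rangle\ge(1-4^{-a})^{83}$, and we take $a$ large.

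Each $T(u)$ is a tensor product over blocks. Its factor on block $\lambda$ is the identity if $\lambda(u)=0$ and is traceless otherwise. Any Pauli operator occurring in $T(u)$ therefore determines the set $\{\lambda:\lambda(u)=0\}$, and this set determines $u$ up to sign.
\end{proof}

The third register converts any positive rescaling of Pauli operators into a weak depolarizing gauge transformation.

\begin{lemma}[Parity register]
\label{lem:parity}
Let $\cG[P]=g(P)P$ on a register of qubits, where $g>0$ and $g(I)=1$. For $0<\eta\le1$ there are a bistochastic map $\iota$ into $\Or_{\cG}(1/\eta)$ qubits and a vector $\vartheta$ with $\|\vartheta\|_\infty\le\eta$ such that $\cS_\vartheta\,\iota=\iota\,\cG$.
\end{lemma}

\begin{proof}
Expand $\log g(P)=\sum_R a_R(-1)^{\mathsf c(R,P)}$ in the characters of the Pauli group. The $a_R$ are real and sum to $\log g(I)=0$, so
\[
\log g(P)=-\sum_R2a_R\,\mathsf c(R,P).
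\]
For each $R$ with $a_R\ne0$, add $n_R=\lceil2|a_R|/\eta\rceil$ qubits, and give each of them the gauge parameter $2a_R/n_R$. The original qubits receive the parameter $0$. Define
\[
\iota[P]=P\otimes\bigotimes_R\bigl((\sigma^z)^{\mathsf c(R,P)}\bigr)^{\otimes n_R}.
\]
This is a trace-preserving unital $*$-homomorphism, because $\mathsf c(R,\cdot)$ is additive modulo $2$. By \eqref{eq:gauge}, $\cS_\vartheta$ multiplies $\iota[P]$ by $g(P)$.
\end{proof}

\subsection{Construction of the cell}

\begin{proof}[Proof of Theorem~\ref{thm:cell}]
We first prove \eqref{eq:intertwine} with a positive Pauli-diagonal map $\cG$ in place of $\cS_\vartheta$, and then apply Lemma~\ref{lem:parity}.

\emph{The array.}
Let $\mathsf b(a+b\mathsf i,a'+b'\mathsf i)=aa'+bb'$. Multiplication by $x\in\F_9$ has determinant $\mathsf b(x,x)$ over $\F_3$, so
\begin{equation}
\label{eq:det}
\Omega(xy,xy')=\mathsf b(x,x)\,\Omega(y,y').
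\end{equation}
Label the Weyl operators of two qutrits by $U=V\otimes_{\F_3}V$, with the nondegenerate alternating form $\mathsf b\otimes\Omega$. Choose representatives $x_0,\dots,x_3$ of $\F_9^\times/\{\pm1\}$. Position $(i,j)$ of the array holds the labels $\pm x_i\otimes x_j$. These sixteen pairs are distinct and nonzero. Define injective linear maps $V\to U$ by
\[
r_i(v)=x_i\otimes x_i^{-1}v,\qquad c_j(v)=x_j^{-1}v\otimes x_j.
\]
By \eqref{eq:det}, $r_i$ carries $\Omega$ to $\mathsf b\otimes\Omega$. The form $\mathsf b\otimes\Omega$ vanishes on the image of $c_j$, since $\Omega(x_j,x_j)=0$. By \eqref{eq:weyl}, both $W(v)\mapsto W(r_i(v))$ and $\chi(v)\mapsto W(c_j(v))$ are therefore trace-preserving unital $*$-homomorphisms. Composing them with the map of Lemma~\ref{lem:tags}, for $\delta=\epsilon/2$, gives bistochastic maps
\[
\mathcal R_i[W(v)]=T(r_i(v)),\qquad \mathcal C_j[\chi(v)]=T(c_j(v)).
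\]
For fixed $v\ne0$, the relation $v=\pm x_ix_j$ is a bijection between the indices $i$ and the indices $j$. For each matched pair,
\begin{equation}
\label{eq:match}
r_i(v)=c_j(v)=\pm x_i\otimes x_j.
\end{equation}

\emph{The channels.}
Take the pointer of Lemma~\ref{lem:pointer} with $\delta=\epsilon/2$, and put $\pi_\perp=I-\sum_i\pi_i$. On the pointer and data registers, define
\begin{align*}
\cE[Y]&=\frac14\sum_i\tau_i\otimes\mathcal R_i[Y],&
\cD^\dagger[Y]&=\sum_i\pi_i\otimes\mathcal R_i[Y]+\tr[Y]\,\pi_\perp\otimes I,\\
\cE'[f]&=\frac14\sum_j\tau_j\otimes\mathcal C_j[f],&
\cD'^\dagger[f]&=\sum_j\pi_j\otimes\mathcal C_j[f]+\tr[f]\,\pi_\perp\otimes I.
\end{align*}
All four maps are completely positive. Those on the left preserve $\tr$, and those on the right are unital. Hence $\cE,\cD,\cE',\cD'$ are channels.

\emph{The gauge.}
For Pauli operators $P$ on the pointer and $Q$ on the data register, let
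\[
\cG[P\otimes Q]=
\begin{cases}
\Lambda^{j-i}[P]\otimes Q,&\text{if $Q$ occurs in $T(x_i\otimes x_j)$ or $T(-x_i\otimes x_j)$},\\
P\otimes Q,&\text{if there is no such pair $(i,j)$}.
\end{cases}
\]
By Lemma~\ref{lem:tags}, the pair $(i,j)$ is unique when it exists, and $Q=I=T(0)$ falls under the second case. Thus $\cG$ is Pauli-diagonal with positive eigenvalues and fixes $I$. For $v\ne0$, Eq.~\eqref{eq:match} and Lemma~\ref{lem:pointer} give, with sums over matched pairs,
\begin{align*}
\cG\cE[W(v)]&=\frac14\sum_{(i,j)}\Lambda^{j-i}[\tau_i]\otimes T(c_j(v))=\cE'[\chi(v)],\\
\cG^{-1}\cD^\dagger[W(v)]&=\sum_{(i,j)}\Lambda^{i-j}[\pi_i]\otimes T(c_j(v))=\cD'^\dagger[\chi(v)].
\end{align*}
For $v=0$ we have $\cE[I]=\cE'[1]=\frac14\sum_i\tau_i\otimes I$ and $\cD^\dagger[I]=\cD'^\dagger[1]=I$, and $\cG$ fixes both. Hence $\cG\cE=\cE'\cW$ and $\cG^{-1}\cD^\dagger=\cD'^\dagger\cW$. The adjoint of the second identity is $\cD\cG^{-1}=\cW^{-1}\cD'$.

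\emph{The error rate.}
For $v'\ne0$, the equality $r_{i'}(v')=r_i(v)$ forces $i'=i$ and $v'=v$. Orthogonality of the $T(u)$ gives
\[
\langle W(v'),\cD\cE[W(v)]\rangle
=\frac{\delta_{v,v'}}{4}\sum_i\langle\pi_i,\tau_i\rangle\,\langle T(r_i(v)),T(r_i(v))\rangle .
\]
Together with trace preservation, this shows that $\cD\cE$ is diagonal in the Weyl basis, with eigenvalues at least $(1-\epsilon/2)^2\ge1-\epsilon$. Any such map can be written as $Y\mapsto\sum_up_uW(u)YW(u)^\dagger$, where $p_0$ is the mean eigenvalue. Complete positivity gives $p_u\ge0$. Since $p_0\ge1-\epsilon$, the channel $\cD\cE$ has the required form.

\emph{Passing to a depolarizing gauge.}
So far nothing depends on $\eta$. Apply Lemma~\ref{lem:parity} to $\cG$, and replace the four channels by $\iota\cE$, $\cD\iota^\dagger$, $\iota\cE'$ and $\cD'\iota^\dagger$. We have $\cS_\vartheta\iota=\iota\cG$ and $\iota^\dagger\cS_\vartheta^{-1}=\cG^{-1}\iota^\dagger$, which gives \eqref{eq:intertwine}. The map $\iota$ sends distinct Pauli operators to distinct Pauli operators, so $\iota^\dagger\iota=\id$ and $\cD\cE$ is unchanged.
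\end{proof}

\subsection{Classical twins of Wigner-positive dynamics}

Let $\Phi_g$ be Wigner-positive channels on subsets $C_g$ of $n$ qutrits, where the subsets have size at most $k$ and cover all qutrits. Replace each qutrit by a cell, and let $\theta=(\vartheta,\dots,\vartheta)$. The cells of each $C_g$ form one patch of a support pattern $\mathsf P$. Put
\[
\widehat\Phi_g=\cE^{\otimes C_g}\circ\Phi_g\circ\cD^{\otimes C_g}.
\]
Since $\widehat\Phi_g\,\cE^{\otimes n}=\cE^{\otimes n}\,\Phi_g\,(\cD\cE)^{\otimes C_g}$, this channel performs $\Phi_g$ on the encoded qutrits, after an error of probability $\epsilon$ on each qutrit involved. To obtain an open set of generators we also add noise. Let $\Xi_g^0$ be the completely depolarizing channel on patch $g$.

\begin{theorem}[Classical twins]
\label{thm:twin}
There is $\varrho>0$, depending only on $k$ and the cell, with the following property. Let $\gamma\ge0$, and let $\Xi_g$ be Hermiticity- and trace-preserving maps on the patches with $\|\Xi_g-\Xi_g^0\|_\diamond<\varrho$. Then every $\Xi_g$ is a channel, the generator
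\begin{equation}
\label{eq:generator}
\cL=\sum_g(\widehat\Phi_g-\id)+\gamma\sum_g(\Xi_g-\id)
\end{equation}
lies in $\Lind(\mathsf P)$, and $\cL_\theta$ is a cell-classical element of $\Lind(\mathsf P)$.
\end{theorem}

\begin{proof}
The gauge transformation acts on each term separately. By \eqref{eq:intertwine},
\[
(\widehat\Phi_g)_\theta
=\cE'^{\otimes C_g}\circ\bigl(\cW^{\otimes C_g}\Phi_g(\cW^{-1})^{\otimes C_g}\bigr)\circ\cD'^{\otimes C_g}.
\]
Read from right to left, this measures each cell with nine outcomes, applies a classical channel, and prepares each cell according to its new label. It is cell-classical, and these channels cover every cell at rate at least $1$.

For the noise terms, let $\mathcal M$ be the tetrahedral measurement of every qubit in the patch. It is bistochastic and invertible as a linear map. Every Hermiticity- and trace-preserving map $\Xi$ on the patch thus equals $\mathcal M^\dagger K\mathcal M$ for a unique real, trace-preserving matrix $K$, which depends continuously on $\Xi$. For $\Xi_g^0$, all entries of $K$ are equal and positive. Every $\Xi$ near $\Xi_g^0$ is therefore a cell-classical channel. Since the gauge transformation is continuous and fixes $\Xi_g^0$, this applies to both $\Xi_g$ and $(\Xi_g)_\theta$ when $\varrho$ is small.
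\end{proof}

\section{A quantum memory with a classical twin}

\subsection{The code and its updates}

We use the standard expansion of random biregular graphs; see \cite[Theorem~5 and Section~2.3]{fgl2}.

\begin{fact}
\label{fact:expander}
There is $\alpha>0$ such that, for all large $m$, there is a simple bipartite graph $G$ with sides $A,B$ of sizes $2m,m$ and degrees $\Delta_A=128$, $\Delta_B=256$ that has the following property. Every set $S$ of at most $\alpha m$ vertices on one side has at least $\frac{63}{64}\Delta|S|$ neighbors, where $\Delta$ is the degree on that side.
\end{fact}

Write $\partial a$ for the neighborhood of a vertex $a$, and let $H\in\F_3^{B\times A}$ be the adjacency matrix. A \emph{site} is a vertex of the Cartesian product $G\,\square\,G$, and distances refer to this graph. Let $\beta$ be an absolute constant that bounds the size of its balls of radius $8$.

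Place $n=5m^2$ qutrits on the sites in $(A\times A)\cup(B\times B)$. An $X$-type error is a pair $e=(x,y)\in\F_3^{A\times A}\oplus\F_3^{B\times B}$. The $Z$-type checks sit on $B\times A$ and report the syndrome
\[
\syn(e)=Hx-yH.
\]
The $X$-type stabilizers are the vectors $(wH,Hw)$ with $w\in\F_3^{A\times B}$, all of which have zero syndrome. There are $2m^2$ generators of each type, so this CSS code encodes at least $m^2=n/5$ qutrits. The involution $(x,y)\mapsto(x^{\mathsf T},-y^{\mathsf T})$ preserves the dot product and exchanges the two types of stabilizers. Everything below therefore has a mirror image for $Z$-type errors.

The $X$-type generator at $g=(a,b)\in A\times B$ is the all-ones vector on
\[
Q_g=(\{a\}\times\partial b)\cup(\partial a\times\{b\}).
\]
A vector $f$ supported on $Q_g$ affects only the checks in the \emph{grid} $\partial a\times\partial b$, where
\begin{equation}
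\label{eq:grid}
\syn(f)_{b'a'}=f_{aa'}-f_{b'b}.
\end{equation}
Call $g$ \emph{active} for $e$ if some such $f$ satisfies $|\syn(e-f)|<|\syn(e)|$, where $|\cdot|$ is the Hamming weight. This depends only on the syndrome in the grid.

The \emph{update} $\Phi_g$ measures the checks in the grid. If $g$ is active, it applies $X^{-f}$ for one such $f$, chosen by a fixed rule, and we say that it makes a \emph{move}. The mirror-image updates sit at the sites $g\in B\times A$. Each update is Wigner positive by Fact~\ref{fact:wigner} and acts on a set $C_g$ of qutrits within distance $3$ of $g$. These sets cover all qutrits.

Define the weighted norm $\|e\|=\Delta_A|x|+\Delta_B|y|$. The next lemma is proved in Appendix~\ref{app:active}.

\begin{lemma}[Many active sites]
\label{lem:active}
If $\|e\|\le\alpha m$, then at least $2^{-17}|\syn(e)|$ sites are active for $e$. If in addition $\syn(e)=0$, then $e$ is a stabilizer.
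\end{lemma}

A \emph{schedule} is a finite sequence of updates and faults, each located at a site, divided into consecutive \emph{slots} $k=0,1,\dots$. A \emph{history} assigns to each fault an arbitrary error supported within distance $3$ of its site. Starting from $e=0$, the faults add their errors and the updates make their moves.

Let $\xi(p,k)$ be the number of faults at site $p$ in slot $k$, increased by $1$ if $p$ is an update site that is not updated in that slot. Join two distinct points $(p,k)$ and $(p',k')$ if $p,p'$ are within distance $8$ and $|k-k'|\le1$. This \emph{spacetime graph} has degree at most $3\beta$. For a set $Y$ of points, let $\xi(Y)$ be the sum of $\xi$ over $Y$. The next lemma is proved in Appendix~\ref{app:cluster}.

\begin{lemma}[Sparse faults are corrected]
\label{lem:cluster}
There are absolute constants $c_1,C_1>0$ such that the following holds. Suppose that $\xi$ vanishes in the last $2m^2$ slots of a schedule, and that
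\begin{equation}
\label{eq:sparse}
\xi(Y)<|Y|/C_1\quad\text{for every connected set $Y$ with $|Y|>c_1m$}.
\end{equation}
Then the final error of every history is a stabilizer.
\end{lemma}

\subsection{The memory time}

\begin{theorem}[A quantum memory with a classical twin]
\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $0<\eta\le1$, let $m$ be large, and put $n=5m^2$. On $n$ cells of $q\le C/\eta$ qubits each, with $q$ independent of $n$, there are a $(Cq,C)$-bounded degree local support pattern $\mathsf P$, a vector $\theta$ with $\|\theta\|_\infty\le\eta$, and a nonempty set $O\subseteq\Lind(\mathsf P)$, open in $\mathcal V_{\mathsf P}$, such that for every $\cL\in O$:
\begin{enumerate}
\item for all $t\ge0$, the channel $e^{t\cL}$ stores $n/5$ qutrits with error $C(1+t)e^{-c\sqrt n}$, using an encoder and a decoder that depend on neither $t$ nor $\cL$;
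\item $\cL_\theta$ is a cell-classical element of $\Lind(\mathsf P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:twin} to the updates $\Phi_g$, with absolute constants $\epsilon,\gamma>0$ chosen below. Each patch contains at most $\beta$ cells and meets at most $\beta$ others. Let $O$ consist of the generators \eqref{eq:generator} with $\|\Xi_g-\Xi_g^0\|_\diamond<\varrho/2$ for all $g$. It is the image of a nonempty open set under an affine map onto $\mathcal V_{\mathsf P}$, so it is open. Theorem~\ref{thm:twin} gives the second assertion. We prove the first for arbitrary channels $\Xi_g$.

The encoder maps $n/5$ qutrits isometrically into the code space and applies $\cE^{\otimes n}$. The decoder applies $\cD^{\otimes n}$, performs $2m^2+1$ \emph{sweeps}, and inverts the isometry. A sweep applies every $\Phi_g$ once, in a fixed order.

\emph{A random schedule.}
The evolution $e^{t\cL}$ applies each $\widehat\Phi_g$ at rate $1$ and each $\Xi_g$ at rate $\gamma$, at independent Poisson times. For fixed times, the whole process consists of qutrit updates $\Phi_g$ joined by \emph{wires}. A wire lives on one cell, begins with $\cE$, and ends with the next $\cD$ on that cell.

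Mark the end of every wire independently with probability $\epsilon$. A wire that no $\Xi_g$ touches carries $\cD\cE=(1-\epsilon)\id+\epsilon\mathcal N$. We may replace this by $\mathcal N$ if the wire is marked and by $\id$ otherwise. We record three kinds of faults:
\begin{itemize}
\item each application of $\Xi_g$ is a fault at $g$;
\item each marked wire ending at an update $\Phi_g$ is a fault at $g$, just before that update;
\item each marked wire ending in the decoder is a fault at its own qutrit, at time $t$.
\end{itemize}
Divide $[0,t]$ into slots of a constant length $t_0\ge1$. The leftover time, the faults at time $t$, and the first sweep together form one further slot. Each remaining sweep is a slot of its own, in which $\xi$ vanishes.

\emph{Sparse schedules cause no logical error.}
Fix the times and marks, and choose a Kraus operator for every channel up to the end of the sweeps. Expand the Kraus operators of the $\Xi_g$ into tensor products over cells. In each term, every marked or touched wire carries a $3\times3$ matrix, which we expand in Weyl operators. No update acts on a qutrit during one of its wires, so each of these Weyl operators can be attributed to a fault on that wire.

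A Kraus operator of $\Phi_g$ is a syndrome projector followed by a correction. On a Weyl translate of the code space, the projector acts as zero or as the identity. Consequently, on the code space, each Kraus operator of the conditional channel is a linear combination of operators $X^eZ^{e'}$, where $e$ and $e'$ are final errors of an $X$-type and a $Z$-type history of the schedule. If \eqref{eq:sparse} holds, Lemma~\ref{lem:cluster} and its mirror image show that all these operators are scalars on the code space. The conditional logical channel is then the identity.

\emph{Most schedules are sparse.}
The variables $\xi(p,k)$ are independent. Set $\lambda=C_1\log(6e^2\beta)$. At a qutrit site, $\mathbb Ee^{\lambda\xi}\le1+\epsilon e^\lambda$. At an update site, the Poisson generating function gives
\[
\mathbb Ee^{\lambda\xi}
\le\exp\bigl(\gamma t_0e^\lambda\bigr)
\Bigl[e^{\lambda-t_0}+\exp\bigl(t_0((1+\epsilon e^\lambda)^\beta-1)\bigr)\Bigr].
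\]
Choose $t_0$ large, and then $\epsilon$ and $\gamma$ small, so that both bounds are at most $2$. These choices depend on neither $m$ nor $\eta$.

A fixed set $Y$ of size $s$ now satisfies $\xi(Y)\ge s/C_1$ with probability at most $2^se^{-\lambda s/C_1}$. In a graph of degree at most $3\beta$, a given point lies in at most $(3e\beta)^s$ connected sets of size $s$. The product of these bounds is $e^{-s}$. There are at most $9m^2(t+2m^2+1)$ points, so \eqref{eq:sparse} fails with probability at most
\[
18m^2(t+2m^2+1)e^{-c_1m}.
\]
The storage error is at most twice this probability. This proves the first assertion.
\end{proof}

Together with Eq.~\eqref{eq:same} and Lemma~\ref{lem:classical}, this gives the result stated in the introduction. Since $\mathsf k=\Or(1/\eta)$, the SPAM visibilities $e^{-2\eta\mathsf k}$ are bounded below independently of both $N$ and $\eta$.

Theorem~\ref{thm:path} now shows that the two twins are far apart within the set of physical gauges, even though $\|\theta\|_\infty\le\eta$.

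\begin{corollary}
Fix $\eta$, and let $\cL\in O$ and $\theta$ be as constructed above. Every gauge path from $0$ to $\theta$ along which the generator remains a Lindbladian has length $e^{\Omega(\sqrt n)}$.
\end{corollary}

\begin{proof}
Assign each qubit to one patch, and absorb its term of $\kappa\Gamma_\one$ into the corresponding $\Xi_g$. For some $\kappa>0$ independent of $n$, the generator $\widetilde\cL=\cL+\kappa\Gamma_\one$ then has the form \eqref{eq:generator} with $\|\Xi_g-\Xi_g^0\|_\diamond<\varrho$. Both conclusions of Theorem~\ref{thm:main} hold for it. Since $\Gamma_\one$ is gauge invariant, Theorem~\ref{thm:path} applies to $\widetilde\cL$ along the given path.

Let $\ell$ be the length of the path and $t=\log(20n)$. By Lemma~\ref{lem:classical} and Eq.~\eqref{eq:simulate}, the channel $e^{(t+2\ell/\kappa)\widetilde\cL}$ is within $1/10$ of an entanglement-breaking channel. Hence $C(1+t+2\ell/\kappa)e^{-c\sqrt n}\ge9/10$.
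\end{proof}

\begin{remark}
The SPAM uncertainty has to exceed what the memory can correct. If $\cS_{\eta\one}e^{t\cL}\cS_{\eta\one}$ stores $r$ qutrits with error $\delta$, then Eq.~\eqref{eq:same} shows that $e^{t\cL_\theta}$ does too, for every twin with $\|\theta\|_\infty\le\eta$. This is why our cells grow as $\eta$ decreases. Noise of the same strength hides nothing once it is calibrated, because it can then be inverted in the data and the generator is determined uniquely.
\end{remark}

\section{Conclusion}

We asked whether Lindbladians that unknown SPAM noise makes indistinguishable must describe the same physics. They do when a short path of uniformly physical gauges joins them, since the gauge transformation can then be carried out by local dissipation. In general they do not: one can be a constant-rate quantum memory with a stretched-exponential lifetime while the other is a classical process. Knowing every gauge-invariant function of a local Lindbladian therefore does not always decide whether it can store quantum information.

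Several questions remain open. We do not know the smallest locality at which a quantum memory can have a classical twin. Our gauge vector has entries of both signs, and we do not know whether a uniform one can have the same effect. It would also be interesting to decide whether rapid mixing, which is invariant under the hypotheses of Theorem~\ref{thm:path}, is shared by all twins.

\appendix

\section{Proof of the active-site bound}
\label{app:active}

\begin{proof}[Proof of Lemma~\ref{lem:active}]
Call an error \emph{reduced} if adding a stabilizer cannot lower its norm. Adding a stabilizer changes neither the syndrome nor the active sites, so we may assume that $e$ is reduced. Every restriction $f$ of $e$ to a subset of the qutrits is then reduced. Indeed, if a stabilizer $h$ satisfied $\|f+h\|<\|f\|$, then $\|e+h\|\le\|e-f\|+\|f+h\|<\|e\|$.

\emph{Step 1: a reduced $f$ supported on one $Q_g$ satisfies $|\syn(f)|\ge\|f\|/2$.}
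Let $g=(a,b)$. For $z\in\F_3$, let $p_z$ and $p'_z$ be the fractions of entries of $f$ equal to $z$ on $\{a\}\times\partial b$ and on $\partial a\times\{b\}$. Subtracting $z$ times the generator at $g$ gives a vector of norm $\Delta_A\Delta_B(2-p_z-p'_z)$. Thus $p_z+p'_z$ is largest at $z=0$. By \eqref{eq:grid}, the fraction of the grid on which $\syn(f)$ vanishes is
\[
\sum_zp_zp'_z\le\sum_z\frac{(p_z+p'_z)^2}{4}\le\frac{p_0+p'_0}{2}=1-\frac{\|f\|}{2\Delta_A\Delta_B}.
\]

\emph{Step 2: removing one piece.}
By Fact~\ref{fact:expander}, a nonempty set $S$ of at most $\alpha m$ vertices on one side has at least $\frac{31}{32}\Delta|S|$ neighbors that are adjacent to exactly one of its members. Hence some member has at least $\frac{31}{32}\Delta$ such \emph{private} neighbors. Call that member good.

Let $e=(x,y)\ne0$. If $x\ne0$, let $a$ be a good member of the set of nonzero rows of $x$, and let $\partial^*a$ be its private neighbors. If $x=0$, let $a$ be adjacent to the index of a nonzero row of $y$, and put $\partial^*a=\partial a$. Next let
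\[
S'=\{b\in B:y_{b'b}\ne0\text{ for some }b'\in\partial^*a\}.
\]
If $S'\ne\varnothing$, let $b$ be a good member of $S'$, and let $\partial^*b$ be its private neighbors. If $S'=\varnothing$, then $x\ne0$. In that case let $b$ be adjacent to some $a'$ with $x_{aa'}\ne0$, and put $\partial^*b=\partial b$. In all cases,
\[
\syn(e)_{b'a'}=x_{aa'}-y_{b'b}\qquad\text{for }(b',a')\in\partial^*a\times\partial^*b.
\]
Let $f$ be the restriction of $e$ to $(\{a\}\times\partial^*b)\cup(\partial^*a\times\{b\})$. It is nonzero. Its syndrome agrees with $\syn(e)$ on $\partial^*a\times\partial^*b$ and has at most $\|f\|/32$ nonzero entries elsewhere. With Step~1,
\[
|\syn(e)|-|\syn(e-f)|\ge|\syn(f)|-\frac{\|f\|}{16}\ge\frac78|\syn(f)|.
\]

\emph{Step 3: counting.}
Repeating Step~2 writes $e=\sum_if_i$, where the pieces have disjoint supports and each lies in some $Q_{g_i}$. With $\Sigma=\sum_i|\syn(f_i)|$, we obtain
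\[
\Sigma\ge|\syn(e)|\ge\frac78\Sigma\ge\frac7{16}\|e\|.
\]
In particular, a reduced $e$ with zero syndrome is zero. This is the second assertion.

Let $u_i$ count the checks violated by $f_i$ and by no other piece, and put $u=\sum_iu_i$. Then $|\syn(e)|\le u+(\Sigma-u)/2$, so $u\ge\frac34\Sigma$. The gain $|\syn(e)|-|\syn(e-f_i)|$ is at least $2u_i-|\syn(f_i)|$. The gains therefore sum to at least $2u-\Sigma\ge|\syn(e)|/2$.

A gain is positive only if $g_i$ is active, and it is at most $\|f_i\|$. The pieces assigned to one site have total norm at most $2\Delta_A\Delta_B=2^{16}$. The first assertion follows.
\end{proof}

\section{Proof of the correction of sparse faults}
\label{app:cluster}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Fix a history. Call $(p,k)$ \emph{lit} if $\xi(p,k)>0$, or a move is made at $p$ in slot $k$, or $p$ is a check violated at the start of slot $k$. A \emph{$K$-cluster} is a connected component of the lit points with $k\le K$. For a $K$-cluster $Y$, let $e_Y$ be the running sum of the errors and corrections located in $Y$, and let $\mu(Y)$ be the number of moves in $Y$. Up to the end of slot $K$, the total error is the sum of the $e_Y$.

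\emph{Clusters evolve separately.}
We claim that whenever $e_Y$ violates a check $p$ during a slot $k\le K$, the cluster $Y$ contains a point $(p',k)$ with $p'$ within distance $4$ of $p$. At the start of the slot one can take $p'=p$. Any two such points are equal or adjacent, so the claim implies that different $K$-clusters violate disjoint sets of checks.

We prove the claim by induction in time. It holds initially. Within a slot, the syndrome of $e_Y$ at $p$ changes only through a fault or move of $Y$ within distance $4$ of $p$. Suppose that $e_Y$ violates $p$ at the end of a slot $k<K$. No other cluster does, so the total error violates $p$. Then $(p,k+1)$ is lit and adjacent to $(p',k)$, and it belongs to $Y$. This proves the claim.

The grid of $g$ lies within distance $2$ of $g$. By the claim, when $g$ makes a move in slot $k$, only the cluster containing $(g,k)$ can violate checks in that grid. Each move of $Y$ therefore lowers $|\syn(e_Y)|$, while each fault of $Y$ raises it by at most $\beta$. At all times,
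\begin{equation}
\label{eq:moves}
\mu(Y)\le\beta\xi(Y),\qquad|\syn(e_Y)|\le\beta\xi(Y).
\end{equation}

\emph{Small clusters make progress.}
Put $c_1=\alpha/(256\beta)$, and call a cluster small if it has at most $c_1m$ points. A small $k$-cluster $Y'$ has $\|e_{Y'}\|\le256\beta|Y'|\le\alpha m$. Let $s$ be the weight of its syndrome at the start of slot $k$. By the claim, $s$ is the number of checks $p$ violated by the total error at that time with $(p,k)\in Y'$.

By Lemma~\ref{lem:active}, at least $2^{-17}s$ sites $g$ are then active for $e_{Y'}$. The grid of such a site contains a violated check of $Y'$. All other violated checks in the grid are within distance $4$ of it, so they also belong to $Y'$. Hence $g$ is active for the total error.

During slot $k$, one of three things happens: $g$ is not updated, $g$ makes a move, or a fault or move changes the syndrome in its grid before its first update. In each case some point $(p',k)$, with $p'$ within distance $6$ of $g$, carries a move or has $\xi>0$. This point is within distance $8$ of a violated check of $Y'$, so it lies in $Y'$. A given point arises from at most $\beta$ sites $g$. Writing $Y'_k$ for the part of $Y'$ in slot $k$, we conclude that
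\begin{equation}
\label{eq:progress}
s\le2^{17}\beta\bigl(\mu(Y'_k)+\xi(Y'_k)\bigr).
\end{equation}

\emph{All clusters are small.}
Suppose that all $k$-clusters with $k<K$ are small, and let $Y$ be a $K$-cluster. For each $k<K$, the part of $Y$ in slots up to $k$ is a union of $k$-clusters. Sum \eqref{eq:progress} over these clusters and over $k<K$, and use \eqref{eq:moves} for the violated checks in slot $K$. Counting the three kinds of lit points gives
\[
|Y|\le(1+2^{17}\beta)\bigl(\mu(Y)+\xi(Y)\bigr)+\beta\xi(Y)\le C_1\xi(Y),
\]
where $C_1=(1+2^{17}\beta)(1+\beta)+\beta$. By \eqref{eq:sparse}, $Y$ is small. Induction on $K$ shows that every cluster is small.

In each of the last $2m^2$ slots, $\xi$ vanishes. By \eqref{eq:progress}, such a slot contains a move unless it starts with zero syndrome. There are only $2m^2$ checks, so the final syndrome is zero. Each final cluster then has zero syndrome, and its error is a stabilizer by Lemma~\ref{lem:active}. The total error is the sum of these stabilizers.
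\end{proof}

\end{document}
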